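# THE CONVEX CALIBRATION DIMENSION CANNOT BE COMPUTED WITHIN ANY FACTOR BELOW TWO

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The convex calibration dimension $\mathrm{CCdim}(L)$ of a finite loss matrix is the least number of real outputs with which a convex surrogate can be consistent for $L$. Recent work on the multi-label $F_1$ loss brackets it between a finite certificate and a rank, and arrives at windows that the certificate cannot close. We show that no algorithm closes such windows for all losses, even up to a constant factor smaller than two. For every $\varepsilon\in(0,1)$ there are integers $d$ and $N$ for which the following is undecidable: given an integer loss matrix with $N$ outcomes and any finite number of reports, promised to satisfy $\mathrm{CCdim}\le d$ or $\mathrm{CCdim}>(2-\varepsilon)d$, decide which. The proof turns a loop in a fixed two-dimensional complex into a loss whose dimension asymptotically doubles when the loop is not contractible. It follows that every sound, effectively checkable system of lower-bound certificates misses the true value by a factor above $2-\varepsilon$ on infinitely many losses. It also follows that normalised surrogates within that factor of the optimal dimension have no computable worst-case regret guarantee. The losses are built for the purpose, and $d$ and $N$ are very large.

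## 1. Introduction

**The objects.** A loss matrix $L$ has nonnegative entries, one row for each of $N$ outcomes and one column for each of finitely many reports. For a distribution $p\in\Delta_N$, the risk of the report $r$ is $R_p(r)=\sum_y p_yL(y,r)$, and $\mathrm{opt}_L(p)$ is the set of reports of least risk. A *convex surrogate of dimension $d$* is a map $\psi:\mathcal C\to\mathbb R_+^N$ with convex coordinates on a convex set $\mathcal C\subseteq\mathbb R^d$. It is *calibrated* with a link $\mathrm{pred}$ from $\mathcal C$ to the reports if

$$\inf_{u:\ \mathrm{pred}(u)\notin\mathrm{opt}_L(p)}p^{\mathsf T}\psi(u)\;>\;\inf_{u\in\mathcal C}p^{\mathsf T}\psi(u)\qquad\text{for every }p\in\Delta_N. \tag{1}$$

The least such $d$ is the *convex calibration dimension* $\mathrm{CCdim}(L)$ of Ramaswamy and Agarwal [2, Definition 10].

**The source and what it leaves open.** Zhang [3] bounds the dimension of the $F_1$ loss on $s$ labels between $(2/(3\sqrt3)-o(1))s^2$ and $s^2-s+1$. The source [1] examines the smallest cases and the $F_\beta$ scale. It observes that the best bound $\mathrm{fsd}(L)$ available from the feasible-subspace theorem [2, Theorem 16] is found by a finite search. It carries out that search and machine-checks witnesses. At two labels it obtains $\mathrm{CCdim}\in\{2,3\}$ and proves that no feasible-subspace witness decides the value. Its Section 10 concludes that a new surrogate or a new lower-bound technique is needed.

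This leaves a general question behind the particular one. Is there a better kind of finite certificate, with a search that finds it, which determines $\mathrm{CCdim}(L)$? Failing that, is there one which determines it to within, say, ten percent?

**What this paper settles.** Both answers are negative.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there are positive integers $d$ and $N$ with the following property. No algorithm decides, for all nonnegative integer matrices $L$ with $N$ rows that satisfy one of*

$$\mathrm{CCdim}(L)\le d,\qquad \mathrm{CCdim}(L)>(2-\varepsilon)\,d,$$

*which of the two holds. In particular, no algorithm returns a number between $\mathrm{CCdim}(L)$ and $(2-\varepsilon)\,\mathrm{CCdim}(L)$ for every such $L$.*

The number of outcomes and both thresholds are fixed. The number of reports and the entries vary. The theorem comes from the following construction, in which an edge loop is *contractible* if it is null-homotopic.

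**Theorem 1.2.** *Let $K$ be a finite two-dimensional simplicial complex and $k\ge2$ an integer. There are positive integers $d_0,N$ and an algorithm that assigns to each edge loop $\gamma$ in $K$ a nonnegative integer matrix $L_\gamma$ with $N$ rows such that*

$$1-\tfrac2k\;\le\;\frac{\mathrm{CCdim}(L_\gamma)}{d_0}\;\le\;1+\tfrac2k\qquad\text{if }\gamma\text{ is contractible,}$$

$$2-\tfrac3k\;\le\;\frac{\mathrm{CCdim}(L_\gamma)}{d_0}\;\le\;2+\tfrac3k\qquad\text{otherwise.}$$

The paper proceeds as follows.

- *The losses* (Section 3). The outcomes are grouped into sites. Each point of $K$ names a team of sites. Two coordinates of the conditional distribution select a point of a square, and on the boundary of the square the loop prescribes a team.
- *The upper bound* (Section 4). A surrogate can make the Bayes decision by estimating quantiles at the sites of one admissible team. The team has to vary continuously over the square. A contraction of the loop provides this, and two teams at once always suffice.
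- *The lower bound* (Section 5). Every calibrated convex surrogate, with no regularity assumed, spends dimensions on almost all of some admissible team. If it cannot afford two disjoint teams, its choices trace out a contraction of the loop.
- *Consequences* (Section 6). We prove the two theorems. We then show that no effective certificate system comes within a factor $2-\varepsilon$ on all losses (Corollary 6.1), and that no computable regret guarantee holds throughout that range of dimensions (Corollary 6.2).

**Earlier work.** The closest lower bounds are [2, Theorem 16] and the flats bound of Finocchiaro, Frongillo and Waggoner [4]. Both examine one distribution at a time. Lemma 2.2 is a continuous, approximate version of the flats lemma of [4]. Understanding the minimum dimension in general is proposed as a direction in [5]. We know of no published result on approximating it by an algorithm. Chornomaz, Moran and Waknine [6] use topology to bound the dimension of convex reductions of learning problems, in a different model.

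Several ingredients are borrowed. The undecidable problem is that of Novikov and Boone [7, 8]. The passage from undecidability to uncomputable quantitative bounds follows Nabutovsky [9] and Manin and Weinberger [10]. A factor of two, caused by holding two covers while passing from one to the other, also appears in set cover reconfiguration [11]. Lemma 3.1 combines the usual probabilistic arguments for dispersers and list recovery [12], and quantiles are estimated with the loss of [13].

## 2. Preliminaries

Unmarked norms are Euclidean. For a surrogate $\psi$ put $\underline\psi(p)=\inf_u p^{\mathsf T}\psi(u)$, and define the regrets

$$\mathrm{reg}_\psi(u,p)=p^{\mathsf T}\psi(u)-\underline\psi(p),\qquad \mathrm{reg}_L(r,p)=R_p(r)-\min_{r'}R_p(r').$$

We say that $(\psi,\mathrm{pred})$ has *tolerance $\rho$* if, for some $\delta>0$ and all $u,p$,

$$\mathrm{reg}_\psi(u,p)\le\delta\quad\Longrightarrow\quad\mathrm{reg}_L(\mathrm{pred}(u),p)\le\rho. \tag{2}$$

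The first lemma is standard; compare [14].

**Lemma 2.1.** *A calibrated pair has tolerance $\rho$ for every $\rho>0$.*

*Proof.* Otherwise, after passing to a subsequence, there are $p_m\to p$ and $u_m$ with $\mathrm{reg}_\psi(u_m,p_m)\to0$ and with $\mathrm{pred}(u_m)$ equal to a fixed report $r$ of regret above $\rho$ at $p_m$. Then $r\notin\mathrm{opt}_L(p)$. We have $p\le(1+o(1))p_m$ coordinatewise and $\psi\ge0$. Also $\underline\psi$ is upper semicontinuous, being an infimum of linear functions. Hence $p^{\mathsf T}\psi(u_m)\le\underline\psi(p)+o(1)$, contradicting (1). □

**Lemma 2.2.** *Suppose a convex surrogate of dimension $d\ge1$ has tolerance $\rho$ with some link. Then there are $\eta>0$, a continuous map $G:\Delta_N\to\mathbb R^{d\times N}$ and reports $r(p)$ such that, for all $p,p'\in\Delta_N$,*

$$|G(p)(p'-p)|\le\eta\quad\Longrightarrow\quad\mathrm{reg}_L(r(p),p')\le\rho.$$

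*Proof.* Take $\delta$ from (2). Passing to the affine hull of $\mathcal C$, and padding $G$ with zero rows afterwards, we may assume that $\mathcal C$ has interior.

By convexity, each $p$ has an interior point $u$ with $\mathrm{reg}_\psi(u,p)<\delta/4$. The function $\underline\psi$ is lower semicontinuous, since $p'\ge(1-\tau)p$ implies $\underline\psi(p')\ge(1-\tau)\underline\psi(p)$. So the same $u$ works near $p$. By compactness there is a polytope $B$ in the interior of $\mathcal C$ with $\min_Bp^{\mathsf T}\psi\le\underline\psi(p)+\delta/4$ for every $p$.

Let $C$ be a Lipschitz constant of all the $\psi_y$ on $B$, and let $\pi$ be the nearest-point projection onto $B$. The function

$$u\mapsto\min_{u'\in B}\big(\psi_y(u')+C|u-u'|\big)$$

is convex on $\mathbb R^d$ and equals $\psi_y$ on $B$. It is at least $\psi_y(\pi u)$, because $|\pi u-u'|\le|u-u'|$. Convolve it with a narrow symmetric mollifier and add $\sigma|u|^2$, with $\sigma>0$ small. This gives a smooth, $2\sigma$-strongly convex function $\hat\psi_y$ with $\hat\psi_y\ge\psi_y\circ\pi$ everywhere and $\hat\psi_y\le\psi_y+\delta/4$ on $B$.

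The minimiser $u(p)$ of $p^{\mathsf T}\hat\psi$ is continuous in $p$. Let $G(p)$ have columns $\nabla\hat\psi_y(u(p))$, so that $G(p)p=0$. Put $r(p)=\mathrm{pred}(\pi u(p))$ and $\eta=\sqrt{2\sigma\delta}$. If $|G(p)p'|\le\eta$, strong convexity gives

$$p'^{\mathsf T}\psi(\pi u(p))\le p'^{\mathsf T}\hat\psi(u(p))\le\min p'^{\mathsf T}\hat\psi+\frac{\eta^2}{4\sigma}\le\underline\psi(p')+\delta .$$

Now apply (2). □

## 3. The losses

**Sites and teams.** Realise $K$ linearly in a Euclidean space. For some $r_0>0$, the $r_0$-neighbourhood of $K$ retracts onto $K$ [15, Appendix]. Subdivide $K$ so that every simplex has diameter at most $r_0/10$. Edge loops of the original complex become edge loops of the subdivision, which we again call $K$. Let its vertex set be $[\nu]$, and write $z_v$ for the barycentric coordinates of $z\in K$. Put

$$t=k+2,\qquad h=k(k+10),\qquad n=\nu h,\qquad g=n+4,\qquad d_0=hg .$$

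The set of *sites* is $I=[\nu]\times[h]$, of size $n$. The *team* of $z\in K$ is

$$I(z)=\{(v,l)\in I:\ l+2\le hz_v\}.$$

At most three coordinates of $z$ are nonzero, so

$$h-9\le|I(z)|\le h. \tag{3}$$

If $I(z)$ and $I(z')$ share a site $(v,l)$, then $z$ and $z'$ both lie in simplices containing $v$. Hence

$$I(z)\cap I(z')\ne\emptyset\quad\Longrightarrow\quad|z-z'|\le r_0/5. \tag{4}$$

We also fix the constants

$$\theta=\frac1{10(g+1)},\qquad\zeta=\frac{\theta}{8n^2},\qquad M=\frac{32d_0}{\theta},\qquad\kappa=\frac{\theta}{64n\,(1+8M/\zeta)^{2d_0}} .$$

**A code.** For an integer $b$ let $Y=I\times[b]$ be the set of *symbols*. A *word* $w$ consists of a nonempty set $e(w)\subseteq I$ and entries $w_{i,j}\in[b]$ for $i\in e(w)$ and $j\in[g]$. Its set of symbols is $Y(w)=\{(i,w_{i,j}):i\in e(w),\ j\in[g]\}$.

We need a family of words that meets every large product set, but of which few members can be assembled from a short list of symbols.

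**Lemma 3.1.** *There are $b\ge2g$ and a finite family $\mathcal W$ of words with the following properties.*

(a) *For every nonempty $e\subseteq I$ and all sets $A_{i,j}\subseteq[b]$ $(i\in e,\ j\in[g])$ of size at least $\kappa b$, some $w\in\mathcal W$ has $e(w)=e$ and $w_{i,j}\in A_{i,j}$ for all $i,j$.*

(b) *For every $S\subseteq Y$ with $|S|\le2d_0$, at most $|S|/k$ words of $\mathcal W$ satisfy $|Y(w)\cap S|\ge t$.*

*Proof.* For each nonempty $e$ take $b^2$ words with $e(w)=e$ and independent uniform entries. Let $b\to\infty$ with everything else fixed. Property (a) fails with probability at most $2^n2^{bng}\exp(-\kappa^{ng}b^2)\to0$.

For (b), fix $m\le2d_0$ and put $m'=\lfloor m/k\rfloor+1$. A given word has $t$ symbols in a given set of size $m$ with probability at most $2^{ng}(m/b)^t$. The probability that some such set serves $m'$ words is therefore at most

$$(nb)^m\,(2^nb^2)^{m'}\,\big(2^{ng}(m/b)^t\big)^{m'}=O\big(b^{\,m-km'}\big)\to0. \qquad\square$$

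Fix $b$ and $\mathcal W$. Nothing so far depends on the loop.

**The outcomes.** These are the symbols together with three further outcomes $o_1,o_2,o_3$, so $N=nb+3$. The *profile* of a distribution $p$ is $m(p)=(x(p),\mu(p))$, where

$$x(p)=4(p_{o_1},p_{o_2})\in[0,4]^2,\qquad\mu_i(p)=2n\sum_{s\in[b]}p_{(i,s)}\in[0,2n]\quad(i\in I).$$

Write $m_y$ and $x_y$ for the values at the point mass on $y$. For a word $w$, put $f_w(y)=2n$ if $y$ is a symbol at a site of $e(w)$ and $y\notin Y(w)$. Put $f_w(y)=0$ otherwise. Let $f_w(p)=\sum_yp_yf_w(y)$. Thus $f_w(p)$ is small when $p$ concentrates on the symbols of $w$ at every site of $e(w)$.

**The reports.** Let $X=[0,1]^2$. If the loop has $\ell$ edges, parametrise it as $\gamma:\partial X\to K$, traversing each edge linearly over an arc of length $4/\ell$. Put $T=16h\ell$. A *grid point* of $X$ is a point of $X\cap T^{-1}\mathbb Z^2$. For a grid point $x$ define

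$$K_x=\{\gamma(x)\}\ \text{ if }x\in\partial X,\qquad K_x=K\ \text{ otherwise}.$$

A set $e\subseteq I$ *blocks at $x$* if $|e\cap I(z)|\ge t$ for every $z\in K_x$.

There are two kinds of report.

- A *plain report* is a point $a$ of $T^{-1}\mathbb Z^{n+2}\cap([0,4]^2\times[0,2n]^I)$.
- An *alarm* is a pair $(a,w)$, where $a=(x,\mathbf 1)$ for a grid point $x$ of $X$, and $w\in\mathcal W$ is a word such that $e(w)$ blocks at $x$.

The loss is

$$L(y,a)=T^2|m_y-a|^2+\theta,\qquad L(y,(a,w))=T^2|m_y-a|^2+f_w(y). \tag{5}$$

The matrix $L_\gamma=(3/\theta)L$ has integer entries and the same convex calibration dimension. It is computable from $\gamma$, since the code and the finite list of teams are fixed data. Up to a term independent of the report,

$$R_p(a)=T^2|m(p)-a|^2+\theta,\qquad R_p(a,w)=T^2|m(p)-a|^2+f_w(p). \tag{6}$$

**Lemma 3.2.** *Suppose the alarm $((x,\mathbf 1),w)$ is Bayes-optimal at $p$. Then $|x(p)-x|_\infty<1/T$ and every site has probability at least $1/(4n)$. Conditionally on any site of $e(w)$, the symbols outside $Y(w)$ have probability at most $2\theta$.*

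*Proof.* Put $a=(x,\mathbf 1)$. Comparison with the plain report $a$ gives $f_w(p)\le\theta$. Next, move one coordinate of $a$ to the multiple of $1/T$ nearest to the corresponding coordinate of $m(p)$, and compare with the resulting plain report. This gives $T^2|m(p)-a|_\infty^2\le\frac14+\theta<1$. In particular $\mu_i(p)\ge\frac12$ for all $i$. Finally, $f_w(p)$ is the sum over $i\in e(w)$ of $\mu_i(p)$ times the conditional probability in question. □

## 4. The upper bound

A *selection of multiplicity $H$* is a family of smooth functions $\chi_i:\mathbb R^2\to[0,1]$, $i\in I$, with two properties.

- At each point at most $H$ of them are nonzero.
- For every grid point $x$ of $X$ and every $x'$ with $|x'-x|_\infty\le2/T$, there is $z\in K_x$ with $\chi_i(x')=1$ for all $i\in I(z)$.

**Lemma 4.1.** *There is always a selection of multiplicity $2h$. If $\gamma$ is contractible, there is one of multiplicity $h$.*

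*Proof.* Let $\Pi$ be the radial projection from the centre of $X$ onto $\partial X$, and let $O=(\frac14,\frac34)^2$. Suppose $x\in\partial X$ and $|x'-x|_\infty\le2/T$. Then $x'\notin O$ and $|\Pi x'-x|_\infty\le4/T$, so $\Pi x'$ and $x$ are joined by a boundary arc of length at most $8/T$. Therefore

$$|\gamma(\Pi x')_v-\gamma(x)_v|\le 2\ell/T\le1/h\qquad\text{for all }v. \tag{7}$$

If $\gamma$ is contractible, there is a continuous $\Phi:\mathbb R^2\to K$ equal to $\gamma\circ\Pi$ outside $O$. Choose a smooth $\chi_{(v,l)}$ equal to $1$ where $h\Phi_v\ge l+1$ and to $0$ where $h\Phi_v\le l$. At most $\sum_vh\Phi_v=h$ of these functions are nonzero at any point. For an interior grid point $x$ take $z=\Phi(x')$. For a boundary grid point take $z=\gamma(x)$ and use (7).

For an arbitrary loop, fix $z_0\in K$ and put $\chi_i\equiv1$ for $i\in I(z_0)$. This serves the interior grid points. For any other site $(v,l)$, choose $\chi_{(v,l)}$ equal to $1$ at the points $x'\notin O$ with $h\gamma(\Pi x')_v\ge l+1$. Make it $0$ on $[\frac13,\frac23]^2$ and wherever $h\gamma(\Pi x')_v\le l$. These two sets are closed and disjoint. By (7) the boundary grid points are served, and the multiplicity is at most $2h$. □

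For $j\in[g]$ let $\alpha_j=j/(g+1)$ and $\varphi_j(u)=\max\{(1-\alpha_j)u,-\alpha_ju\}$. For a random variable $s$, the function $u\mapsto\mathbb E\varphi_j(u-s)$ is minimised at an $\alpha_j$-quantile.

**Lemma 4.2.** *Let $s$ be a random element of $[b]$, and let $S\subseteq[b]$ satisfy $|S|\le g$ and $\Pr(s\notin S)\le2\theta$. Suppose that, for every $j\in[g]$, the number $u_j$ minimises $\mathbb E\varphi_j(\cdot-s)$ to within $\theta/4$. Then some $u_j$ is at distance less than $1/3$ from $S$.*

*Proof.* The right and left derivatives of $\mathbb E\varphi_j(u-s)$ are $\Pr(s\le u)-\alpha_j$ and $\Pr(s<u)-\alpha_j$. Comparing $u_j$ with $u_j\mp\frac14$ gives

$$\Pr(s\le u_j-\tfrac14)\le\alpha_j+\theta,\qquad\Pr(s<u_j+\tfrac14)\ge\alpha_j-\theta .$$

Suppose every $u_j$ is at distance at least $1/3$ from $S$. Then $c_j=\Pr(s\in S,\ s<u_j)$ lies in $[\alpha_j-3\theta,\alpha_j+\theta]$. By the choice of $\theta$,

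$$0<c_1<\dots<c_g<\Pr(s\in S).$$

Each of these $g+1$ strict inequalities needs its own element of $S$, a contradiction. □

**Proposition 4.3.** *If there is a selection of multiplicity $H\in\{h,2h\}$, then $\mathrm{CCdim}(L)\le(1+\frac1k)Hg+n+4$.*

*Proof.* The surrogate has three groups of variables. The first estimates $x(p)$. The second estimates $g$ quantiles at each selected site, which yields a short list of words. The third determines the profile and the values $f_w(p)$ on that list exactly.

*The variables.* Put $J=\lfloor Hg/k\rfloor$. Choose vectors $A_i\in\mathbb R^H$ for $i\in I$, any $H$ or fewer of which are linearly independent. Choose vectors $A'_w\in\mathbb R^J$ for $w\in\mathcal W$, any $J$ or fewer of which are linearly independent. Points on a moment curve will do. The variables are

$$u^{(1)}\in[0,4]^2,\qquad u^{(2)}=(u_1,\dots,u_g)\in(\mathbb R^H)^g,\qquad u^{(3)}\in\mathbb R^{n+2}\times\mathbb R^J,$$

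of total dimension $Hg+J+n+4$. Write $s_{i,j}=\langle A_i,u_j\rangle$. Restrict $u^{(2)}$ to a compact box so large that, for any $H$ or fewer sites, the numbers $s_{i,j}$ at those sites can simultaneously take any prescribed values in $[b]$.

*The list.* Let $B\ge0$ be a smooth function that equals $1$ on $[-\frac13,\frac13]$ and is positive exactly on $(-\frac12,\frac12)$. Define smooth functions of $(u^{(1)},u^{(2)})$ by

$$\beta_{(i,s)}=\chi_i(u^{(1)})\sum_{j=1}^gB(s_{i,j}-s),\qquad\omega_w=\sum_{S\subseteq Y(w),\ |S|=t}\ \prod_{y\in S}\beta_y .$$

At most $Hg$ of the $\beta_y$ are nonzero at any point. By Lemma 3.1(b), at most $J$ of the $\omega_w$ are nonzero. Put

$$\Theta_y=\Big(m_y,\ \sum_w\omega_wf_w(y)A'_w\Big),$$

and restrict $u^{(3)}$ to a compact box containing all values of all the $\Theta_y$. The product of the three boxes is the domain $\mathcal C$.

*The surrogate.* For $\sigma>0$ choose smooth convex functions $\hat\varphi_j$ with $\varphi_j\le\hat\varphi_j\le\varphi_j+\sigma$. Put

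$$E_{(i,s)}=\sigma|u^{(2)}|^2+\chi_i(u^{(1)})\sum_j\hat\varphi_j(s_{i,j}-s),$$

and $E_y=\sigma|u^{(2)}|^2$ for $y=o_1,o_2,o_3$. Define

$$\psi_y=|u^{(1)}-x_y|^2+\delta_1\Big(E_y+\delta_2\,|u^{(3)}-\Theta_y|^2\Big).$$

We choose $\sigma$, then $\delta_2$, then $\delta_1$, each sufficiently small.

For convexity, consider a symmetric block matrix

$$\begin{pmatrix}P+O(\delta)&O(\delta)\\O(\delta)&\delta Q\end{pmatrix}$$

in which $P$ and $Q$ are uniformly positive definite. Its Schur complement is $\delta Q-O(\delta^2)$, so it is positive definite for small $\delta$. Apply this on the compact set $\mathcal C$, first to the Hessian of the bracket in $(u^{(2)},u^{(3)})$ and then to the full Hessian of $\psi_y$. Every $\psi_y$ is then nonnegative and strictly convex. Let $u_p$ be the unique minimiser of $p^{\mathsf T}\psi$.

*The minimiser.* At $u_p$ we have exactly

$$u^{(3)}=\Big(m(p),\ \sum_w\omega_wf_w(p)A'_w\Big). \tag{8}$$

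The bracket is bounded on $\mathcal C$. For small $\delta_1$ we therefore have $|u^{(1)}-x(p)|\le1/T$ at $u_p$, uniformly in $p$. Likewise $u^{(2)}$ minimises $\sum_yp_yE_y(u^{(1)},\cdot)$ to within $O(\delta_2)$.

Compare $u^{(2)}$ with a point at which $s_{i,j}$ is an exact conditional $\alpha_j$-quantile for every site of positive probability with $\chi_i(u^{(1)})>0$. Such a point exists in the box, since there are at most $H$ of these sites. The comparison bounds the sum of the conditional excess $\varphi_j$-risks, weighted by $\chi_i(u^{(1)})$ times the probability of site $i$, by $O(\sigma)+O(\delta_2)$. All the summands are nonnegative. For small $\sigma$ and $\delta_2$, uniformly in $p$, each excess risk is thus at most $\theta/4$ at every site with $\chi_i(u^{(1)})=1$ and probability at least $1/(4n)$.

Now let $((x,\mathbf 1),w)$ be a Bayes-optimal alarm at $p$. By Lemma 3.2, $|u^{(1)}-x|_\infty\le2/T$. So $\chi_i(u^{(1)})=1$ on $I(z)$ for some $z\in K_x$. Since $e(w)$ blocks at $x$, it contains $t$ sites of $I(z)$. By Lemmas 3.2 and 4.2, each of these sites has a symbol $y\in Y(w)$ with $\beta_y\ge1$. Hence

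$$\omega_w(u_p)\ge1\quad\text{for every word }w\text{ that occurs in a Bayes-optimal alarm at }p. \tag{9}$$

*The link.* Given $u$, write $u^{(3)}=(\hat m,\hat u)$. Let $c_w$ be the least-squares coefficients of $\hat u$ on the independent vectors $A'_w$ with $\omega_w(u)>0$. For words with $\omega_w(u)\ge\frac12$ put $\hat f_w=c_w/\omega_w(u)$. Substitute $\hat m$ and $\hat f_w$ into (6). Let $\mathrm{pred}(u)$ minimise the result among the plain reports and the alarms with $\omega_w(u)\ge\frac12$.

Let $u\to u_p$. By (8), $\hat m\to m(p)$ and $\hat u-\sum_w\omega_w(u)f_w(p)A'_w\to0$. Only finitely many sets of vectors $A'_w$ occur, so $\hat f_w-f_w(p)\to0$ uniformly over the words with $\omega_w(u)\ge\frac12$. By (9), all Bayes-optimal reports take part in the minimisation when $u$ is near $u_p$. Thus $\mathrm{pred}(u)\in\mathrm{opt}_L(p)$ on a neighbourhood of $u_p$. Compactness of $\mathcal C$ and uniqueness of the minimiser give (1). □

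## 5. The lower bound

Let $\mathcal Q$ be the set of $q\in\mathbb R_+^Y$ whose entries sum to $1$ at each site. Call a family of vectors indexed by $Y$ *centred* if it sums to zero at each site. We use a form of Carathéodory's theorem in which the support varies semicontinuously over the square.

**Lemma 5.1.** *Let $V_y:X\to\mathbb R^D$, $y\in Y$, be continuous and centred, and let $\eta'>0$. There are sets $Z(x)\subseteq Y$ such that, for every $x\in X$:*

(a) $|Z(x)|\le D+n+2$;

(b) *$Z(x')\subseteq Z(x)$ for all $x'$ in a neighbourhood of $x$;*

(c) *some $q\in\mathcal Q$ supported in $Z(x)$ satisfies $|\sum_yq_yV_y(x)|\le\eta'$.*

*Proof.* Choose a centred polynomial family $V'_y$ within $\eta'/(2n)$ of $V_y$ on $X$. For $c\in\mathbb R^Y$ with $|c|_\infty\le\eta'^2/(16n)$, minimise

$$c^{\mathsf T}q+\tfrac12\Big|\sum_yq_yV'_y(x)\Big|^2\qquad\text{over }q\in\mathcal Q .$$

The vector $\lambda(x)=\sum_yq_yV'_y(x)$ is the same for all minimisers, by strict convexity of the square. It is continuous in $x$ by compactness. Comparison with the uniform $q$ gives $|\lambda(x)|\le\eta'/2$.

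Let $Z(x)$ consist of the symbols that minimise $c_y+\langle\lambda(x),V'_y(x)\rangle$ within their own site. Continuity gives (b). The first-order condition shows that minimisers are supported in $Z(x)$, which gives (c).

If $Z\subseteq Z(x)$, the restriction of $c$ to $Z$ lies in the image of the polynomial map

$$\mathbb R^2\times\mathbb R^D\times\mathbb R^I\to\mathbb R^Z,\qquad(x,\lambda,\tau)\mapsto\big(\tau_i-\langle\lambda,V'_{(i,s)}(x)\rangle\big)_{(i,s)\in Z}.$$

For $|Z|>D+n+2$ this image has measure zero. There are finitely many $Z$, so almost every $c$ gives (a). □

**Proposition 5.2.** *Suppose a convex surrogate of dimension $d$, with $1\le d\le2d_0$, has tolerance $\theta/3$ for $L$ with some link. Then*

$$d+n+3\ge(g+1)(1-\tfrac1k)h .$$

*If $\gamma$ is not contractible, then $d+n+3\ge2(g+1)(1-\frac1k)h$.*

*Proof.* For $x\in X$ and $q\in\mathcal Q$, let $p^{x,q}$ put mass $q_y/(2n)$ on each symbol $y$, and masses $x_1/4$, $x_2/4$ and $\frac12-(x_1+x_2)/4$ on $o_1,o_2,o_3$. Its profile is $(x,\mathbf 1)$, and

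$$f_w(p^{x,q})=\sum_{i\in e(w)}\ \sum_{s:\,(i,s)\notin Y(w)}q_{(i,s)} .$$

Write $p^x$ for the case of uniform $q$. Let $\bar x$ be a grid point nearest to $x$. If $x\in\partial X$, then $\bar x\in\partial X$.

Take $\eta$, $G$ and $r(\cdot)$ from Lemma 2.2. Let $\xi_y(x)\in\mathbb R^d$ be the column of $G(p^x)$ at the symbol $y$, minus the average of the columns at its site. This family is continuous and centred. Writing $\xi(x)q=\sum_yq_y\xi_y(x)$, we have

$$G(p^x)(p^{x,q}-p^x)=\frac{\xi(x)q}{2n}.$$

*Step 1: approximate solutions of $\xi(x)q=0$ stay away from alarms.* We claim that

$$|\xi(x)q|\le2\eta\ \text{ and }\ e(w)\text{ blocks at }\bar x\quad\Longrightarrow\quad f_w(p^{x,q})>\theta/2. \tag{10}$$

The report $r(p^x)$ has regret at most $\theta/3$ at both $p^x$ and $p^{x,q}$. Since $b\ge2g$, every word $w'$ has $f_{w'}(p^x)\ge\frac12$. So every alarm has regret at least $\frac12-\theta>\theta/3$ at $p^x$, and $r(p^x)$ is plain. If $f_w(p^{x,q})\le\theta/2$, then by (6) the alarm $((\bar x,\mathbf 1),w)$ beats every plain report at $p^{x,q}$ by at least $\theta/2$. This is a contradiction.

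*Step 2: most symbols have many near-copies.* Let $\|\cdot\|_x$ be the norm on $\mathbb R^d$ with unit ball

$$\Big\{\frac1b\sum_y\lambda_y\xi_y(x)+v:\ |\lambda_y|\le1,\ |v|\le\eta\Big\}. \tag{11}$$

It depends continuously on $x$. Its dual norm is $\|f\|_x^*=\frac1b\sum_y|\langle f,\xi_y(x)\rangle|+\eta|f|$.

Choose $f_1,\dots,f_d$ in the dual unit ball with determinant of largest absolute value. By Cramer's rule, every element of that ball has coefficients in $[-1,1]$ in this basis. Therefore $\|v\|_x\le\sum_j|\langle f_j,v\rangle|$ for every $v$, and

$$\frac1b\sum_y\|\xi_y(x)\|_x\le d. \tag{12}$$

Define the continuous functions

$$C_y(x)=\frac1b\sum_{y'\text{ at the site of }y}\Big(1-\frac{\|\xi_y(x)-\xi_{y'}(x)\|_x}{\zeta}\Big)_+,\qquad\iota_y(x)=\min\Big\{1,\Big(2-\frac{C_y(x)}{\kappa}\Big)_+\Big\}.$$

Call $y$ *isolated* at $x$ if $\iota_y(x)=1$. If $y$ is not isolated, then $C_y(x)>\kappa$. In that case more than $\kappa b$ symbols $y'$ at its site satisfy $\|\xi_y(x)-\xi_{y'}(x)\|_x\le\zeta$.

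By the usual volume bound, the $\|\cdot\|_x$-ball of radius $M$ is covered by at most $(1+8M/\zeta)^d$ balls of radius $\zeta/4$. Suppose one of them contains $\xi_y(x)$ for at least $4\kappa b$ symbols $y$ of a single site. Then all those symbols have $C_y(x)\ge2\kappa$, and so $\iota_y(x)=0$. Using (12) for the symbols outside the large ball, we obtain

$$\frac1b\sum_y\iota_y(x)\le\frac dM+4\kappa n\,(1+8M/\zeta)^d\le\frac\theta8 . \tag{13}$$

*Step 3: the heavy sites.* Apply Lemma 5.1 with $D=d+1$ and $\eta'=\min\{\eta,\theta/8\}$. As $V_y$ take $\xi_y$, extended by one coordinate equal to $\iota_y$ minus its site average. We obtain sets $Z(x)$ of size at most $d+n+3$. By (13), each $Z(x)$ supports some $q\in\mathcal Q$ with

$$|\xi(x)q|\le\eta,\qquad\sum_yq_y\iota_y(x)\le\theta/4. \tag{14}$$

Let $U(x)$ be the set of sites at which $Z(x)$ has more than $g$ symbols. Then

$$|U(x)|\le\frac{d+n+3}{g+1},\qquad U(x')\subseteq U(x)\ \text{ for all }x'\text{ near }x. \tag{15}$$

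*Step 4: the set $e=I\setminus U(x)$ does not block at $\bar x$.* Suppose it does. Then $e$ is nonempty. Take $q$ as in (14). At each site $i\in e$, list the non-isolated symbols in the support of $q$. There are at most $g$ of them. For the $j$th one, $y$, put

$$A_{i,j}=\{s\in[b]:\ \|\xi_{(i,s)}(x)-\xi_y(x)\|_x\le\zeta\}.$$

For unused indices $j$ put $A_{i,j}=[b]$. Lemma 3.1(a) gives a word $w$ with $e(w)=e$ and $w_{i,j}\in A_{i,j}$ throughout.

Move the mass of each listed symbol to the corresponding symbol $(i,w_{i,j})$, and call the result $q'\in\mathcal Q$. At the sites of $e$, only mass on isolated symbols can remain outside $Y(w)$. So $f_w(p^{x,q'})\le\theta/4$ by (14).

The total mass moved is at most $n$, so $\|\xi(x)(q'-q)\|_x\le n\zeta$. By (11),

$$\xi(x)(q'-q)=n\zeta\Big(\frac1b\sum_y\lambda_y\xi_y(x)+v\Big),\qquad|\lambda_y|\le1,\quad|v|\le\eta .$$

Subtract from $\lambda$ its site averages, obtaining $\lambda'$ with $|\lambda'_y|\le2$. The displayed sum is unchanged, because $\xi$ is centred. Put

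$$q^\circ_y=\frac{1-\lambda'_y/2}{b},\qquad q''=\frac{q'+2n\zeta\,q^\circ}{1+2n\zeta}.$$

Both belong to $\mathcal Q$. Since $\xi(x)q^\circ=-\frac1{2b}\sum_y\lambda_y\xi_y(x)$, we get

$$|\xi(x)q''|\le|\xi(x)q+n\zeta v|\le2\eta,\qquad f_w(p^{x,q''})\le\frac\theta4+2n^2\zeta=\frac\theta2 .$$

This contradicts (10).

*Step 5: the heavy sites contain almost a whole team.* By Step 4 there is $z(x)\in K_{\bar x}$ with $|I(z(x))\setminus U(x)|\le t-1$. By (3),

$$|I(z(x))\cap U(x)|\ge h-t-8=(1-\tfrac1k)h. \tag{16}$$

Together with (15), this proves the first assertion.

*Step 6: a contraction of the loop.* Suppose that $d+n+3<2(g+1)(1-\frac1k)h$. Then $|U(x)|<2(1-\frac1k)h$ for every $x$. By (15) and the Lebesgue number lemma, $X$ has a triangulation in which each triangle has an associated point $x_0\in X$ with $U(x)\subseteq U(x_0)$ throughout the triangle. We may take all edges of length at most $1/T$.

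Let $x,x'$ be vertices of one triangle. By (16), each of $I(z(x))$ and $I(z(x'))$ contains more than half of $U(x_0)$. The two teams therefore meet, and (4) gives $|z(x)-z(x')|\le r_0/5$.

Extend $x\mapsto z(x)$ linearly from the vertices to a map $\Phi$ from $X$ into the ambient Euclidean space. Its image lies within $r_0/5$ of $K$. Let $x$ lie on a boundary edge with endpoint $x'$. Then $z(x')=\gamma(\overline{x'})$, and $\overline{x'}$ is joined to $x$ by a boundary arc of length at most $2/T\le4/\ell$. Hence

$$|\Phi(x)-\gamma(x)|\le r_0/5+r_0/10 .$$

The straight-line homotopy from $\gamma$ to $\Phi|_{\partial X}$, and the map $\Phi$ itself, thus stay in the $r_0$-neighbourhood of $K$. Composing them with the retraction shows that $\gamma$ is contractible. □

## 6. The factor two

*Proof of Theorem 1.2.* Note that $n+4=g=d_0/h\le d_0/k$. Lemma 4.1 and Proposition 4.3 give the upper bounds $(1+\frac2k)d_0$ and $(2+\frac3k)d_0$.

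For the lower bounds, a surrogate of dimension above $2d_0$ needs no argument, and one of dimension zero may be regarded as one of dimension one. In the remaining range, Lemma 2.1 and Proposition 5.2 give

$$d\ge(1-\tfrac1k)d_0-\tfrac1kd_0,$$

and, when $\gamma$ is not contractible,

$$d\ge2(1-\tfrac1k)d_0-\tfrac1kd_0 .$$

These are the stated bounds. The second exceeds $1$, and the first either is $0$ or exceeds $1$, so they also cover dimension zero. □

Since $L_\gamma=(3/\theta)L$, the same lower bounds hold for every convex surrogate that has tolerance $1$ for $L_\gamma$.

*Proof of Theorem 1.1.* By the Novikov–Boone theorem [7, 8], some finitely presented group has an undecidable word problem. Let $K$ be a triangulation of its presentation complex. A word in the generators gives an edge loop, which is contractible exactly when the word represents the identity. So contractibility of edge loops in $K$ is undecidable.

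Take $k>7/\varepsilon$ in Theorem 1.2, and put $d=\lfloor(1+\frac2k)d_0\rfloor$. If $\gamma$ is contractible, then $\mathrm{CCdim}(L_\gamma)\le d$. Otherwise

$$\mathrm{CCdim}(L_\gamma)\ge(2-\tfrac3k)d_0\ge(2-\tfrac7k)d>(2-\varepsilon)d .$$

An algorithm separating these cases would decide contractibility. An estimate between $\mathrm{CCdim}$ and $(2-\varepsilon)\,\mathrm{CCdim}$ would separate them, by comparison with $(2-\varepsilon)d$. □

For the rest of this section, $\varepsilon$, $d$, $N$ and $K$ are as in that proof.

**Corollary 6.1.** *Let $\mathcal E$ be a recursively enumerable set of pairs $(L,j)$, each satisfying $\mathrm{CCdim}(L)\ge j$. Then infinitely many integer loss matrices $L$ with $N$ rows have $\mathrm{CCdim}(L)>(2-\varepsilon)d$, although $\mathcal E$ contains no pair $(L,j)$ with $j>d$.*

*Proof.* Suppose there are only finitely many such matrices. Then $\gamma$ is not contractible exactly when $L_\gamma$ is one of them or $(L_\gamma,j)\in\mathcal E$ for some $j>d$. So the non-contractible loops are recursively enumerable. The contractible loops are also recursively enumerable, by listing elementary homotopies. Contractibility would then be decidable. □

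One may take for $\mathcal E$ the bounds given by $\mathrm{fsd}$, or the bounds provable in any sound, recursively axiomatised theory. Adding a full calibration theory to a proof assistant would therefore not remove the gap.

The second consequence concerns the losses that do have a small surrogate. A regret guarantee is meaningful only after the scale is fixed. Call a surrogate *normalised* if its domain is the Euclidean unit ball and its coordinates are convex and $1$-Lipschitz.

**Corollary 6.2.** *Put $d'=\lfloor(2-\varepsilon)d\rfloor$. For every computable function $F$ from integer matrices to positive integers, there is an integer loss matrix $L$ with $N$ rows and $\mathrm{CCdim}(L)\le d$ with the following property. Every normalised surrogate $\psi$ of dimension $d'$, with every link, has $u$ and $p$ such that*

$$\mathrm{reg}_\psi(u,p)\le1/F(L)\qquad\text{and}\qquad\mathrm{reg}_L(\mathrm{pred}(u),p)>1 .$$

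*Proof.* Suppose not. Given $\gamma$, put $\delta=1/F(L_\gamma)$. Compute the size $P$ of a $(\delta/4)$-net of the unit ball of $\mathbb R^{d'}$ consisting of interior points. Consider the following statement.

> There is a map $\psi'$ on the unit ball, each coordinate of which is a maximum of $P$ affine functions, such that for every $u$ some report has $L_\gamma$-regret at most $1$ at every $p$ with $\mathrm{reg}_{\psi'}(u,p)\le\delta/2$.

This is a first-order sentence over the real numbers, so it is decidable by Tarski's theorem [16].

If $\gamma$ is contractible, our supposition provides a normalised $\psi$ satisfying (2) with this $\delta$ and $\rho=1$. In each coordinate, take the maximum of supporting affine functions at the points of the net. This gives $\psi-\delta/2\le\psi'\le\psi$, hence $\mathrm{reg}_\psi\le\mathrm{reg}_{\psi'}+\delta/2$. So the sentence is true.

Conversely, suppose the sentence is true. After adding a constant, $\psi'$ is a nonnegative convex surrogate of dimension $d'<(2-\frac3k)d_0$ with tolerance $1$ for $L_\gamma$. By the remark following the proof of Theorem 1.2, $\gamma$ is contractible. We have thus decided contractibility, a contradiction. □

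## 7. Verification and scope

The proofs are on paper and have not been machine-checked. No step relies on a computation. Apart from elementary analysis, probability and topology, the external results used are the Novikov–Boone theorem, the neighbourhood retraction of a finite polyhedron and, in Corollary 6.2 only, Tarski's theorem.

The lower bound applies to every convex surrogate in the sense of [2]. It does not assume differentiability, a closed domain or the existence of minimisers. The surrogates that attain the upper bound are smooth and strictly convex on a box.

The results concern procedures meant to work for all loss matrices. They do not say that any particular $F_\beta$ window of [1] is undecidable. We have made no attempt to keep $d$ and $N$ small.

## 8. The frontier

**Question 8.1.** Can $\mathrm{CCdim}$ be computed within some constant factor?

The upper bounds in Theorem 1.2 show that the present family cannot exclude any factor above two. One fixed team serves the interior of the square, and a second follows the loop along the boundary. A larger gap would need an obstruction that survives when several solutions are held at once.

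**Question 8.2.** For a fixed number of outcomes and a fixed number of reports, is $\{L:\mathrm{CCdim}(L)\le d\}$ semialgebraic?

The number of reports in (5) grows with the loop, so our argument does not address this. A positive answer would imply that, for each number of labels, $\mathrm{CCdim}(L^{F_\beta})$ changes at only finitely many values of $\beta$. The source [1] exhibits a change of this kind for the feasible-subspace bound at three labels.
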